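# The Size of a Neural Net and the Geometry of a State Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the state diagram of an $m$-state binary Mealy machine, with all states reachable from some one state, and let the outputs vary. Let $\kappa$ be the least integer such that, for every set $A$ of states and every $r$, at most $\kappa|A|+\kappa^2r$ states can be reached from $A$ within $r$ steps. For almost every choice of outputs, a net of threshold neurons with arbitrary weights needs $\Omega(\kappa/\sqrt{\log m})$ neurons to simulate the machine in real time. If every transition can be undone in a bounded number of steps, or if the diagram is vertex-transitive, then $O(\kappa\log^3m)$ neurons suffice for every choice. For machines that walk on a torus of fixed dimension $D$, the worst-case number of neurons is thus $m^{D/(2D+1)}$, up to logarithmic factors. If the net may call for its inputs, spending a sufficiently large constant amortized time on each, a variant of $\kappa$ gives bounds that match up to logarithmic factors with neither assumption on the diagram.

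**Categories and Subject Descriptors:** F.1.1 [Computation by Abstract Devices]: Models of Computation

**General Terms:** Theory

**Additional Key Words and Phrases:** Mealy machines, threshold cells, growth of graphs

## 1. Introduction

A finite automaton with $m$ states can be simulated by $O(m)$ threshold neurons (see Minsky [12]). Alon, Dewdney, and Ott [1] showed that some automata need $\Omega((m\log m)^{1/3})$ neurons, and presented Dewdney's construction [4] with $O(m^{3/4})$. Indyk [7] and Horne and Hush [6] reduced the upper bound to $O(m^{1/2})$, using a constant number of steps per input. They also gave matching lower bounds under additional assumptions: polynomially bounded weights in [7], and a state encoded in $\lceil\log m\rceil$ neurons in [6].

These results concern the hardest automaton of a given size. Alon, Dewdney, and Ott also asked about particular classes, for example machines in which few transitions enter each state. We study a fine version of this question, in which the transitions are fixed completely and only the outputs vary. Every diagram carries the same number $4^m$ of output assignments, so counting machines cannot distinguish one diagram from another. Nevertheless, the number of neurons depends strongly on the diagram. Every exponent from $\frac13$ to $\frac12$ occurs, even among machines in which exactly two transitions enter each state.

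A *diagram* $G$ is a set $V$ of $m\ge2$ states with two maps $f_0,f_1:V\to V$, regarded as a directed graph with $2m$ arcs. **We always assume that some state, the root, can reach all the others.** A *labeling* assigns an output bit to each arc and so defines a Mealy machine. "Almost every labeling" means all but a fraction at most $1/m$. Logarithms are to base 2.

Let $B(A,r)$ be the set of states reachable from $A\subseteq V$ in at most $r$ steps. Define $\kappa(G)$ to be the least positive integer $k$ such that

$$|B(A,r)|\le k|A|+k^2r\qquad\text{for all }A\subseteq V\text{ and all integers }r\ge1. \tag{1.1}$$

As in [1], we call nets *threshold machines* and neurons *cells*. Weights, fan-in, and fan-out are unrestricted. A simulation is in *real time* if it takes one input per step and gives each output two steps after the corresponding input. Formal definitions are in Section 4.

**THEOREM 1.1.** *There is a constant $C_1>0$ such that, for every diagram $G$ and almost every labeling, real-time simulation needs*

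$$\text{at least } C_1\,\kappa(G)/\sqrt{\log m}\ \text{ cells.}$$

Call a diagram *$c$-undoable* if, for every arc from $u$ to $v$, there is a path of at most $c$ arcs from $v$ to $u$. Call it *vertex-transitive* if its underlying directed graph is so. The Cayley diagram of any finite group on two generators is an example of the latter.

**THEOREM 1.2.** *For every $c$ there is a constant $C_2$ such that, if $G$ is $c$-undoable or vertex-transitive, every labeling can be simulated in real time with*

$$\text{at most } C_2\,\kappa(G)\log^3m\ \text{ cells.}$$

The assumption on $G$ can be dropped if time is amortized. A *self-paced* threshold machine signals when it has answered one input and is ready for the next. It has *pace* $p$ if it answers any $n$ inputs within $pn+C$ steps, where $C$ may depend on the machine.

Call an assignment $\ell$ of real lengths to the arcs *admissible* if all lengths are at least 1 and every directed cycle of $n$ arcs has length at most $2n$. Define $\kappa(G,\ell)$ by (1.1), with distance measured by $\ell$, and put

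$$\kappa^*(G)=m^{1/3}+\min_{\ell\text{ admissible}}\kappa(G,\ell).$$

**THEOREM 1.3.** *There is an absolute constant $p_0$ such that, for every integer $p\ge p_0$, there are $C_3,C_4>0$ with the following property. For every diagram $G$, self-paced simulation at pace $p$ needs*

$$\text{at least } C_3\,\kappa^*(G)/\sqrt{\log m}\ \text{ cells}$$

*for almost every labeling, and can be done for every labeling with*

$$\text{at most } C_4\,\kappa^*(G)\log^4m\ \text{ cells.}$$

A connected undirected graph defines a diagram that we call its *maze*. A state is a vertex together with an incident edge. Input 0 turns to the next edge at that vertex, in a fixed cyclic order. Input 1 moves to the other end of the edge. Exactly two arcs enter each state, and the maze is $c$-undoable if all degrees are at most $c$.

**THEOREM 1.4.** *For fixed $D\ge1$, the maze of the torus $\mathbb Z_n^D$ has*

$$\kappa=\Theta\big(m^{D/(2D+1)}\big),\qquad \kappa^*=\Theta\big(m^{D/(2D+1)}\big).$$

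*Moreover, for every $\alpha\in[\frac13,\frac12]$ there are arbitrarily large graphs of degree at most 5 whose mazes have both $\kappa$ and $\kappa^*$ equal to $m^{\alpha+o(1)}$.*

Thus, up to logarithmic factors, $K$ neurons can hold an arbitrary $D$-dimensional map with $K^{2+1/D}$ sites and consult it as fast as one walks, and they cannot do so for all maps of a larger size.

Section 2 describes the ideas of the proofs and their sources. Section 3 treats diagrams and proves Theorem 1.4. Section 4 treats threshold machines and proves the lower bounds. Section 5 gives the constructions.

## 2. The Two Bounds

The two terms of (1.1) correspond to the two places where a net keeps information. The firing pattern of $K$ cells holds $K$ bits. The weights hold up to about $K^3$ bits, but they release only about $K^2$ bits per step, even if many runs are watched at once. Starting the net in each state of $A$ and watching for $r$ steps therefore reveals about $K|A|+K^2r$ bits. These bits must account for the labels throughout $B(A,r)$. This gives the lower bound.

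For the upper bound we show that there is essentially no other obstruction. A net can keep about $K^2\tau$ bits in weights of $\tau$ binary digits, and read a page of $K$ such bits in $O(\tau)$ steps. We build one such memory for each $\tau=1,2,4,\ldots$. Inequality (1.1) lets us distribute the states among the memories so that slow pages are seldom replaced. Under the assumptions of Theorem 1.2, the next page can also be chosen before it is needed.

Several ingredients are known. Counting threshold patterns one step at a time goes back to Baum and Haussler [3] and, for recurrent nets, Koiran and Sontag [8]. Addressing by rows and columns is used in [1, 4, 7]. Šíma and Wiedermann [15] store pieces of a string in large weights. Input on request is used by Šíma [14], and our change of arc lengths is a form of retiming (Leiserson and Saxe [9]).

The closest relative of our page layout is the work of Nodine, Goodrich, and Vitter [13] on storing a graph, with replication, in disk blocks. They obtain matching bounds for trees, grids, and graphs with nearly uniform neighborhoods. Our covering lemma adapts sparse covers [2] and randomized decompositions [10, 11] to directed distances.

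## 3. State Diagrams

Write $d(u,v)$ for the distance from $u$ to $v$, which is infinite if there is no path. Arcs have unit length unless other lengths are specified.

**LEMMA 3.1.** *Every diagram satisfies $(m/6)^{1/3}\le\kappa(G)\le\lceil\sqrt m\,\rceil$.*

**PROOF.** The upper bound is immediate. Let $k=\kappa(G)$, and classify the states by their distance from the root modulo $2k$. Let $A$ consist of the root and a smallest class. Then $B(A,2k)=V$, so

$$m\le k\left(\frac m{2k}+1\right)+2k^3 .$$

Hence $m\le 6k^3$. □

**LEMMA 3.2.** *Let $k$ and $r$ be positive integers.*

(i) *If every ball $B(s,r)$ has at most $k$ states and $k^2r\ge m$, then $\kappa(G)\le k$.*

(ii) *If every state lies in $B(s,r)$ for at least $4k$ states $s$, and $3k^2r\le m$, then $\kappa(G)>k$.*

**PROOF.** In (i), the first term of (1.1) suffices for radii up to $r$, and the second suffices for larger radii. For (ii), put each state into $A$ independently with probability $1/(4k)$. The expectation of $|B(A,r)|-k|A|$ is at least $(1-e^{-1}-\frac14)m>m/3\ge k^2r$. Some $A$ therefore violates (1.1). □

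**PROOF OF THEOREM 1.4.** Suppose the graph has degrees at most $c$. If two vertices are at distance $z$, the distance in the maze from a state at one to a state at the other is between $z$ and $c(z+1)$.

For the torus, put $\alpha=D/(2D+1)$ and $r=\lceil m^{1-2\alpha}\rceil$. Both the forward and the backward balls of radius $r$ have $\Theta(r^D)=\Theta(m^\alpha)$ states. Lemma 3.2, with $k$ a large or a small constant times $m^\alpha$, gives $\kappa=\Theta(m^\alpha)$.

For general $\alpha\in[\frac13,\frac12)$, take the Cartesian product of a complete binary tree with $\Theta(m^{3\alpha-1})$ vertices and a cycle with $\Theta(m^{2-3\alpha})$ vertices. The radius $r=\lceil m^{1-2\alpha}\rceil$ is much larger than the diameter of the tree and much smaller than the cycle. The balls again have $\Theta(m^\alpha)$ states, and the same argument applies. For $\alpha=\frac12$, take the tree alone. A single ball of radius $O(\log m)$ contains every state, so $\kappa=\Omega(\sqrt{m/\log m})$, and Lemma 3.1 gives the upper bound.

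Finally, $\kappa^*=O(\kappa)$ by Lemma 3.1, since unit lengths are admissible. In a $c$-undoable diagram every arc lies on a cycle of at most $c+1$ arcs, so admissible lengths are at most $2c+2$. Hence $\kappa(G)\le(2c+2)\kappa(G,\ell)$, and $\kappa^*=\Theta(\kappa)$. □

We now develop the page layout. For the rest of this section, fix admissible lengths $\ell$, possibly unit lengths, and an integer $k$ with

$$k\ge\kappa(G,\ell),\qquad 6k^3\ge m. \tag{3.1}$$

Balls and distances refer to $\ell$. The first step shows that all balls become small once a limited set of states is disregarded.

**LEMMA 3.3.** *For every integer $R\ge1$ there is a set $H$ with $|H|\le2k^2R$ such that $|B(u,R)\setminus H|<2k$ for every state $u$.*

**PROOF.** Start with $A$ empty. While some $u$ has $|B(u,R)\setminus B(A,R)|\ge2k$, add it to $A$. At the end let $H=B(A,R)$. Then $|H|\ge2k|A|$, so (1.1) gives $|H|\le|H|/2+k^2R$. □

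For $r\ge1$ define

$$Z_r(v)=\sum_{u\in V}2^{-d(u,v)/r},\qquad\text{so that}\qquad 1\le Z_r(v)\le m. \tag{3.2}$$

Fix a constant $\gamma\ge1$, on which implied constants may depend. Put $\lambda=\ln(4m)$ and $h=\lceil\log(8\gamma\lambda m)\rceil$. Both are $O(\log m)$.

**LEMMA 3.4.** *For every $X\subseteq V$ and $r\ge1$, there are sets $P_u\subseteq X\cap B(u,hr)$, $u\in V$, of total size at most $8\gamma\lambda|X|$, such that for every state $s$ some $P_u$ contains*

$$\{v\in X:\ d(s,v)\le r,\ \ Z_r(v)\le\gamma Z_r(s)\}. \tag{3.3}$$

**PROOF.** Let $q_v(u)=2^{-d(u,v)/r}/Z_r(v)$, so that $\sum_uq_v(u)=1$. Choose independent numbers $\xi_u$ uniformly in $(0,1)$, and put

$$P_u=\{v\in X:\ \xi_u\le2\gamma\lambda\, q_v(u)\}.$$

Each of the following statements fails with probability at most $\frac14$.

(a) For every $s$ there is a $u$ with $\xi_u\le\lambda q_s(u)$. Indeed, for a given $s$ the probability of failure is at most $\prod_ue^{-\lambda q_s(u)}=1/(4m)$.

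(b) $\sum_u|P_u|\le8\gamma\lambda|X|$. Indeed, the expectation of the sum is at most $2\gamma\lambda|X|$.

(c) Every $\xi_u$ is at least $1/(4m)$.

Fix a choice for which all three hold. If $v\in P_u$, then (c) gives $2^{-d(u,v)/r}\ge q_v(u)\ge1/(8\gamma\lambda m)$, so $d(u,v)\le hr$.

Given $s$, take $u$ as in (a). For $v$ in the set (3.3), the triangle inequality gives $q_v(u)\ge q_s(u)/(2\gamma)$. Hence $v\in P_u$. □

**THEOREM 3.1.** *Assume (3.1). Let $b$ be a positive integer, $J=\lceil\log k\rceil$, and $r_j=b2^j$. The states can be partitioned into classes $X_*,X_0,\ldots,X_J$, some possibly empty, with the following properties.*

(i) *$|X_*|=O(bk^2\log m)$.*

(ii) *For each $j$ there is a list of $O(kr_j\log^2m)$ subsets of $X_j$, called pages, each with at most $4k$ states.*

(iii) *For each $j$ and each state $s$, some page $\pi_j(s)$ of this list contains every $v\in X_j$ with $d(s,v)\le r_j$ and $Z_{r_j}(v)\le\gamma Z_{r_j}(s)$.*

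**PROOF.** For $0\le j\le J$, let $H_j$ be given by Lemma 3.3 with $R=hr_j$. Put $v$ in $X_j$ if $j$ is the largest index with $v\notin H_j$, and in $X_*$ if there is no such index. Then $X_*\subseteq H_0$, which gives (i).

For $j<J$ we have $X_j\subseteq H_{j+1}$, while $|X_J|\le m\le6k^2r_J$. So $|X_j|\le6k^2hr_j$ for every $j$.

Apply Lemma 3.4 to $X_j$ and $r_j$. The resulting sets have total size $O(k^2r_j\log^2m)$. Each lies in some $B(u,hr_j)\setminus H_j$, and so has fewer than $2k$ states. Go through these sets in order, forming groups, and close a group as soon as the sum of its sizes reaches $2k$. Let the pages be the unions of the groups. Each group has total size less than $4k$, and all but the last have total size at least $2k$. This proves (ii) and (iii). □

The condition on $Z$ in (iii) is the only place where the direction of the arcs causes difficulty. For the diagrams of Theorem 1.2 it is automatic.

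**LEMMA 3.5.** *Let $G$ be $c$-undoable or vertex-transitive, with unit lengths. Then $Z_r(v)\le2^cZ_r(s)$ whenever $d(s,v)\le r$.*

**PROOF.** In the first case $d(v,s)\le cr$, so $d(u,s)\le d(u,v)+cr$ for every $u$. In the second case $Z_r$ is constant. □

## 4. Threshold Machines

A $K$-cell threshold machine has an input $x_0(t)$ and cells $x_1(t),\ldots,x_K(t)$, all with values in $\{0,1\}$. It is specified by real weights and thresholds, and evolves by

$$x_j(t+1)=1\quad\Longleftrightarrow\quad\sum_{i=0}^Kw_{i,j}x_i(t)\ge\theta_j .$$

A *configuration* is a value of $(x_1,\ldots,x_K)$. One cell is designated as the output cell.

A labeled diagram, started in $S(0)$ with inputs $I(0),I(1),\ldots$, moves by $S(n+1)=f_{I(n)}(S(n))$. Its output $O(n)$ is the label of the arc used in this move.

*Definition 4.1.* A configuration *represents $s$ in real time* if the following holds for every input sequence. When the threshold machine starts in that configuration and $x_0(t)=I(t)$, its output at time $t+2$ is the output $O(t)$ of the diagram started in $s$.

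*Definition 4.2.* A self-paced machine also has a request cell. Let $t_0<t_1<\cdots$ be the times at which that cell fires. The machine receives $x_0(t_n)=I(n)$, and receives 0 at all other times. A configuration *represents $s$* if, when the machine starts there, every input sequence gives $t_0=0$, infinitely many requests, and output $O(n)$ at time $t_{n+1}$, where again $S(0)=s$.

In either mode, a *simulation* is a threshold machine together with a representing initial configuration for each state. A self-paced simulation has pace $p$ if there is a $C$ such that $t_n\le pn+C$ for all these initial configurations, all inputs, and all $n$.

We use two known counts. Half-spaces cut out at most

$$2\sum_{i=0}^{K+1}\binom{N-1}{i}\le2N^{K+1} \tag{4.1}$$

subsets of $N$ given points in $\mathbb R^{K+1}$ (Harding [5]). Also, $K$-cell threshold machines have at most $2^{(K+1)^2K+K}$ different transition functions [1, Lemma 4.1].

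For distinct states $a,v$ with $v$ reachable from $a$, fix an input word $w_{a,v}$ with the fewest letters that leads from $a$ to $v$. Suppose each $a$ in a nonempty set $A$ has a representing configuration $y_a$. The *experiment* $(a,v)$ starts the machine in $y_a$ and supplies $w_{a,v}$, followed by zeros. An arc is *revealed by time $T$* if it is the last arc of the path of $w_{a,v}$ in some experiment, and the output for that move is delivered by time $T$.

**LEMMA 4.1.** *Fix a diagram and one of the two modes. For almost every labeling, every simulation of it has the following properties, where $K$ is its number of cells.*

(i) *$(K+1)^3>m$.*

(ii) *For every nonempty $A$, every choice of representing configurations $y_a$, and every integer $T\ge1$, the number of arcs revealed by time $T$ is at most*

$$(K+\log m)|A|+11K^2T\log m. \tag{4.2}$$

**PROOF.** Choose the labeling uniformly at random.

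A transition function and a configuration representing the root determine the labeling. Thus at most $2^{(K+1)^2K+2K}\le2^{(K+1)^3}$ labelings have simulations with $K$ cells. This count includes smaller simulations, since idle cells may be added. So (i) fails with probability at most $2^m/4^m\le1/(2m)$.

For (ii), fix $K$, $A$, and $T$. A *transcript* lists the configurations at times $0,\ldots,T$ in all the experiments, of which there are at most $m^2$. We count the transcripts that arise from all labelings, machines, and choices of the $y_a$.

There are at most $2^{K|A|}$ possibilities at time 0. In either mode, the transcript through time $t$ determines the input at time $t$ in every experiment. By (4.1), each cell then has at most $2m^{2K+2}\le m^{5K}$ possible lists of values at time $t+1$. Hence there are at most $2^E$ transcripts, where

$$E=K|A|+5K^2T\log m .$$

A transcript determines which arcs are revealed, and their labels. Put $F=(|A|+K+T+4)\log m$. The probability that the random labeling agrees with some transcript that reveals at least $E+F$ arcs is at most $2^{-F}$. Summing over all $K,T\ge1$ and all nonempty $A$ gives at most

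$$\frac{(1+1/m)^m-1}{m^4(m-1)^2}\le\frac1{2m}.$$

Since $K+T+4\le6K^2T$, the number $E+F$ is at most (4.2). □

**PROOF OF THEOREM 1.1.** Take a labeling as in Lemma 4.1 and a real-time simulation with $K$ cells. For each $v\in B(A,r)\setminus A$, some arc ending in $v$ is revealed by time $r+1\le2r$. These arcs are distinct. Hence, for all $A$ and $r$,

$$|B(A,r)|\le(K+\log m+1)|A|+22K^2r\log m .$$

By part (i), $\log m=O(K)$. So (1.1) holds with some $k=O(K\sqrt{\log m})$. □

**PROOF OF THE LOWER BOUND IN THEOREM 1.3.** Take a labeling as in Lemma 4.1 and a simulation with $K$ cells and pace $p$. We extract admissible lengths from its timing.

For a state $v$, let $\Phi(v)$ be the maximum of $t_n-pn$ over all runs of the simulation and all $n\ge0$ with $S(n)=v$. These values form a nonempty set of integers that is bounded above, so the maximum exists. Let $y_v$ be the configuration at time $t_n$ in a run attaining it. Then $y_v$ represents $v$.

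Suppose a word of $n$ letters leads from $a$ to $v$. Append it to the run that defines $y_a$. By the definition of $\Phi(v)$, the machine started in $y_a$ answers the whole word within

$$pn+\Phi(v)-\Phi(a) \tag{4.3}$$

steps. In particular, $\Phi(v)-\Phi(u)\ge-p$ for every arc from $u$ to $v$. Give that arc the length

$$\ell=2+\frac{\Phi(v)-\Phi(u)}p .$$

These lengths are at least 1, and a path of $n$ arcs from $a$ to $v$ has length $2n+(\Phi(v)-\Phi(a))/p$. It follows that $\ell$ is admissible and that $w_{a,v}$ traces a shortest path for $\ell$ as well. By (4.3), this word is answered within $p\,d_\ell(a,v)$ steps.

Consequently, for each $v\in B_\ell(A,r)\setminus A$, some arc ending in $v$ is revealed by time $pr$. Lemma 4.1 gives

$$|B_\ell(A,r)|\le(K+\log m+1)|A|+11pK^2r\log m .$$

Thus $\kappa(G,\ell)=O(K\sqrt{p\log m})$. Also $m^{1/3}<2K$ by part (i), so $\kappa^*(G)=O(K\sqrt{p\log m})$. □

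The lengths in this proof depend on the machine. This is why Lemma 4.1 was proved for all $A$ and $T$ simultaneously.

## 5. Constructing the Nets

We describe each net as a set of registers, updated once per *round* by a feedforward threshold circuit. Suppose the circuit has depth at most $\Delta$. By inserting cells that copy a value, we arrange it in exactly $\Delta$ layers, with the registers as the last layer. The first layer reads the registers and any external inputs, and each other layer reads the preceding one. This multiplies the size by $O(\Delta)$.

Round $n$ then runs from time $n\Delta$ to time $(n+1)\Delta$. The values of layer $i$ at time $n\Delta+i$ depend only on the registers and external inputs at time $n\Delta$. What the layer holds at other times is irrelevant.

With unbounded fan-in, testing equality, decoding an address, and selecting one of several strings all take absolutely bounded depth. The only other component we need is a slow memory.

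**LEMMA 5.1.** *Given a table of $N$ words of $n$ bits and an integer $1\le\tau\le n$, there is a device that reads the word at a given binary address in $\tau$ rounds. Its circuit has absolutely bounded depth, and it uses*

$$O\big(n+\sqrt{Nn/\tau}\,\big)$$

*cells. For $\tau=1$ it is a feedforward circuit.*

**PROOF.** Pad $N$ to a power of two. Cut each word into $q=\lceil n/\tau\rceil$ fields of $\tau$ bits, padding the last. Split the address into a row number $a$ and a column number $z$. Let the number $Q$ of columns be the largest power of two not exceeding $\max(1,\sqrt{N/q})$. One layer of $N/Q+Q$ cells computes indicators $\mathrm{row}_a$ and $\mathrm{col}_z$ of the addressed row and column.

Let $W_{a,z,i}\in\{0,\ldots,2^\tau-1\}$ be field $i$ of word $(a,z)$. The device has $q$ registers $y_i$ of $\tau$ bits, read as integers and initially zero. It also has a cyclic counter $e_1,\ldots,e_\tau$, in which only $e_t$ is on during the $t$th round. For each column $z$ and field $i$, one cell tests

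$$\sum_aW_{a,z,i}\,\mathrm{row}_a-y_i-\sum_{t=1}^\tau2^{\tau-t}e_t-2^\tau(1-\mathrm{col}_z)\ \ge\ 0 .$$

This is a linear inequality in bits. It is false outside the addressed column.

Suppose that in round $t$ the register $y_i$ has the correct first $t-1$ digits, followed by zeros. Then the test in the addressed column gives the $t$th digit of the field. Take the OR of the tests over all columns, and write the result into the position of $y_i$ marked by the counter. After $\tau$ rounds the registers hold the word.

The size is $O(N/Q+Qq+n)=O(n+\sqrt{Nq})$, and $q\le2n/\tau$. □

Both constructions use the following storage scheme, based on Theorem 3.1. Give the states the binary *names* $1,\ldots,m$, with the states of $X_*$ first. Each state has a *record* of $L$ bits, which begins with its name. A page is stored as $4k$ slots of $L$ bits, holding the records of its states, with unused slots set to zero.

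For each $j$, the pages of class $j$ form a table, read by Lemma 5.1 with $\tau=2^j\le2k$. A register called *cache $j$* holds one such page. The records of $X_*$ form one more table, of $O(|X_*|+1)$ words. This table has $\tau=1$ and is addressed by the low-order bits of a name.

To *search* for a state, we consult this last table and treat the result as an extra slot. We compare the name of the state with the name in that slot and in every slot of every cache, and take the bitwise OR of the slots that match. Every slot holds either a correct record or zeros. The search therefore returns the record whenever the state is in $X_*$ or in a cached page, and otherwise reports failure. It has absolutely bounded depth.

By Theorem 3.1 and Lemma 5.1, the tables, caches, and search together use

$$O\Big((J+1)\big(kL+k\sqrt{bL}\,\log m\big)\Big) \tag{5.1}$$

cells. The factor $2^j$ in the number of pages has canceled against the reading time.

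**PROOF OF THEOREM 1.2.** The net handles $\Delta$ inputs per round, where $\Delta$ is an absolute constant fixed below. Apply Theorem 3.1 with unit lengths, $k=\kappa(G)$, $\gamma=2^c$, and $b=2\Delta$. Condition (3.1) holds by Lemma 3.1. By Lemma 3.5,

$$X_j\cap B(s,2\Delta\cdot2^j)\subseteq\pi_j(s)\qquad\text{for all }s\text{ and }j. \tag{5.2}$$

*Input.* Regard the inputs at negative times as blanks, which leave the state unchanged. A shift register, with two cells per symbol, holds the last $2\Delta$ inputs. At time $n\Delta$ it contains the block

$$u_n=I((n-1)\Delta)\cdots I(n\Delta-1).$$

Let $s_0=S(0)$, and let $s_{n+1}$ be the state reached from $s_n$ on $u_n$. Let $\omega(s)$ be the table of outputs produced from $s$ by all words of at most $2\Delta$ letters. Its size depends only on $\Delta$.

*Records.* The record of $s$ contains the addresses of $\pi_0(s),\ldots,\pi_J(s)$. For each block $u$ of $\Delta$ symbols, it also contains the name of the state $s'$ reached from $s$ on $u$, together with $\omega(s')$. Thus $L=O(\log^2m)$.

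*A round.* At the start of round $n$, registers hold the name of $s_n$ and the table $\omega(s_n)$. The circuit searches for the record of $s_n$, and uses $u_n$ to select from it the name of $s_{n+1}$ and the table $\omega(s_{n+1})$.

The memories work in parallel with this. Whenever $2^j$ divides $n$, memory $j$ takes the address of $\pi_j(s_n)$ from the record just found, stores it, and begins a fresh reading in the same round. At the end of round $n+2^j-1$ it copies the result into cache $j$. The initial configuration has $\pi_j(s_0)$ in cache $j$.

*Every search succeeds.* We use induction on the round $n'$. If all earlier searches succeeded, cache $j$ holds $\pi_j(s_n)$ for some $n$ with $0\le n'-n<2\cdot2^j$. Hence $d(s_n,s_{n'})\le2\Delta\cdot2^j$. If $s_{n'}\in X_j$, it is in that cache by (5.2). If $s_{n'}\in X_*$, it is found directly.

*Timing.* The depth of the circuit just described has an absolute bound that does not depend on $\Delta$, since increasing $\Delta$ only enlarges the tables, records, and selections. Choose $\Delta$ to be this bound. The rounds then keep up with the input.

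*Output.* For $n\Delta\le t<(n+1)\Delta$, the bit $O(t)$ is determined by $\omega(s_n)$, by $t\bmod\Delta$, and by the last $2\Delta$ inputs up to and including $I(t)$. Add a cyclic counter of $\Delta$ cells, and a delay line that keeps the last $\Delta$ values of the register for $\omega$. Then $O(t)$ is a fixed Boolean function of $x_0(t)$ and a bounded number of cells at time $t$. Its disjunctive normal form delivers it at time $t+2$, using a bounded number of further cells.

Since $J=O(\log m)$, the size is $O(k\log^3m)$ by (5.1). □

In an arbitrary diagram (5.2) may fail, and we do not know which page to read in advance. We therefore read a page only when it is needed. The function $Z$ bounds how often this happens.

**PROOF OF THE UPPER BOUND IN THEOREM 1.3.** Choose $\ell$ attaining the minimum in $\kappa^*(G)$. Apply Theorem 3.1 with

$$k=\lceil\kappa^*(G)\rceil,\qquad\gamma=2,\qquad b=(J+1)\mu,\qquad\text{where }\mu=\lfloor\log m\rfloor+1 .$$

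A *pointer* to $v$ consists of its name, its class, and, if that class is $X_j$, the address of $\pi_j(v)$. By Theorem 3.1(iii), this page contains $v$. The record of a state contains the labels of its two outgoing arcs and pointers to its two successors. Thus $L=O(\log m)$.

The net holds a pointer to the current state $v$. Initially the caches are empty and the request cell fires. On receiving an input, the net stores it and searches for $v$. If the search succeeds, the net sets the output, replaces the pointer, and requests the next input. If the search fails and $v\in X_j$, we say that a *$j$-miss* occurs. The net then spends $2^j$ rounds reading $\pi_j(v)$ into cache $j$, and repeats the search, this time successfully.

Each input thus takes at most two rounds, apart from reading pages. A round takes an absolute constant number $\Delta'$ of steps. A cyclic counter inhibits the request cell at times not divisible by $\Delta'$.

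It remains to bound the reading time. Let $\Lambda$ be the sum of all arc lengths. A walk of $n$ arcs decomposes into cycles and a simple path, so its length is at most $2n+\Lambda$. Fix $j$, and divide the positions of the walk into segments according to the interval $[ir_j,(i+1)r_j)$ that contains the length traveled so far. There are at most $(2n+\Lambda)/r_j+1$ segments.

Consider consecutive $j$-misses in one segment, first at $v$ and then at $v'$. We have $d(v,v')\le r_j$, and cache $j$ still holds $\pi_j(v)$ when the second miss occurs. By Theorem 3.1(iii),

$$Z_{r_j}(v')>2Z_{r_j}(v).$$

By (3.2), a segment therefore contains at most $\mu$ such misses. The number of rounds spent reading pages for the first $n$ inputs is at most

$$\sum_{j=0}^J\mu\left(\frac{2n+\Lambda}{b2^j}+1\right)2^j\ \le\ 2n+\Lambda+\mu2^{J+1}.$$

So the simulation has pace $p_0=4\Delta'$, and hence also every larger pace. Since $b=O(\log^2m)$, its size is $O(k\log^{7/2}m)$ by (5.1). □

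Self-pacing can change the exponent. Take a complete binary tree of depth $z$, directed away from the root. Send both arcs from every leaf to the start of a single chain of $2^z$ states, which leads back to the root regardless of the input. The ball of radius $z$ about the root shows that $\kappa=\Omega(\sqrt{m/\log m})$.

Now give the tree arcs length $2^z/z$ and all other arcs length 1. These lengths are admissible. Let $k=\lceil m^{1/3}\rceil$. For large $z$, a ball of integer radius less than $k$ uses no tree arc and has at most $k$ states, while for larger radii $k^2r\ge m$. Thus $\kappa^*=\Theta(m^{1/3})$. Almost every labeling of this diagram needs $m^{1/2-o(1)}$ cells in real time, but only $m^{1/3+o(1)}$ cells at constant pace.

## 6. Conclusion

For undoable and vertex-transitive diagrams, inequality (1.1) determines the real-time cost of a typical labeling, and of the worst one, up to logarithmic factors. For self-paced simulation the same holds for all diagrams with a root, with $\kappa^*$ in place of $\kappa$. The cube root of [1] and the square root of [6, 7] are the two ends of the resulting range.

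This dependence on geometry requires large weights. With integer weights bounded by a polynomial in $K$, there are only $2^{O(K^2\log K)}$ nets. Almost every labeling of every diagram then needs $\Omega(\sqrt{m/\log m})$ cells, even if the diagram is a cycle.

Two questions remain open. The first is to close the logarithmic gaps, in particular for the torus. The second is whether Theorem 1.2 holds for every diagram. Our proof relies on one page of each memory covering all the states of its class that may soon be visited. A general diagram may branch toward many different pages at once, and we do not know whether this forces a larger net.

## References

1. ALON, N., DEWDNEY, A. K., AND OTT, T. J. Efficient simulation of finite automata by neural nets. *J. ACM 38* (1991), 495–514.
2. AWERBUCH, B., AND PELEG, D. Sparse partitions. In *Proceedings of the 31st IEEE Symposium on Foundations of Computer Science*, 1990, pp. 503–513.
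3. BAUM, E. B., AND HAUSSLER, D. What size net gives valid generalization? *Neural Computation 1* (1989), 151–160.
4. DEWDNEY, A. K. Threshold matrices and the state assignment problem for neural nets. In *Proceedings of the 8th Southeastern Conference on Combinatorics, Graph Theory and Computing*, 1977, pp. 227–245.
5. HARDING, E. F. The number of partitions of a set of $N$ points in $k$ dimensions induced by hyperplanes. *Proc. Edinburgh Math. Soc. 15* (1967), 285–289.
6. HORNE, B. G., AND HUSH, D. R. Bounds on the complexity of recurrent neural network implementations of finite state machines. *Neural Networks 9* (1996), 243–252.
7. INDYK, P. Optimal simulation of automata by neural nets. In *Proceedings of STACS 95*, Lecture Notes in Computer Science, vol. 900. Springer, 1995, pp. 337–348.
8. KOIRAN, P., AND SONTAG, E. D. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Appl. Math. 86* (1998), 63–79.
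9. LEISERSON, C. E., AND SAXE, J. B. Retiming synchronous circuitry. *Algorithmica 6* (1991), 5–35.
10. LINIAL, N., AND SAKS, M. Low diameter graph decompositions. *Combinatorica 13* (1993), 441–454.
11. MILLER, G. L., PENG, R., AND XU, S. C. Parallel graph decompositions using random shifts. In *Proceedings of the 25th ACM Symposium on Parallelism in Algorithms and Architectures*, 2013, pp. 196–203.
12. MINSKY, M. L. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
13. NODINE, M. H., GOODRICH, M. T., AND VITTER, J. S. Blocking for external graph searching. *Algorithmica 16* (1996), 181–214.
14. ŠÍMA, J. Analog neuron hierarchy. *Neural Networks 128* (2020), 199–215.
15. ŠÍMA, J., AND WIEDERMANN, J. Theory of neuromata. *J. ACM 45* (1998), 155–178.
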